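# Attainable rates of prediction and estimation in generalized linear models for functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the generalized linear model with a scalar response and a bounded functional predictor whose covariance operator is injective. Each fixed law of the predictor has two minimax risks, one for prediction and one for $L^2$ estimation of the functional coefficient. We ask which pairs of risks can occur when the eigenvalues of the covariance operator are given and its eigenfunctions are free. For a Sobolev ellipsoid and arbitrary eigenvalues, we characterize these pairs of sequences up to constant factors. Apart from monotonicity and limit conditions there are exactly two constraints: a spectral upper bound for prediction, and an inequality by which fast prediction forces slow estimation. For Hölder, Besov and bounded variation balls that are compact in $L^2$, and polynomially decaying eigenvalues, we find the exact region of polynomial rates for each admissible regularity of the sample paths. For some spatially inhomogeneous classes, changing only the eigenfunctions improves both classical rates by a power of the sample size.

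*AMS subject classifications:* 62G08; 62C20; 62J12; 62R10

*Keywords:* Covariance operator; Functional coefficient; Ill-posed problem; Minimax risk; Besov spaces

## 1. Introduction

When a scalar response is regressed on a curve, such as a spectrum or a speech signal, the fitted coefficient has two uses. It predicts new responses, and it is read as a function that shows which parts of the curve matter. The first use calls for the norm induced by the covariance operator $\Gamma$ of the predictor, the second for the $L^2$ norm. The difficulty of both problems is usually described through the eigenvalues $\lambda_j$ of $\Gamma$.

Cardot and Sarda [6] obtained prediction rates in the functional generalized linear model without any condition on the decay of these eigenvalues. They asked whether the rates depend on the eigenvalues, and whether the parametric rate can be reached. Later work has mostly treated the *aligned* case, where the eigenfunctions of $\Gamma$ form the basis in which smoothness is measured, or are tied to it by a link condition. For smoothness $p$ and $\lambda_j\asymp j^{-\gamma}$, the squared errors of prediction and estimation are then of order
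$$n^{-(2p+\gamma)/(2p+\gamma+1)}\qquad\text{and}\qquad n^{-2p/(2p+\gamma+1)} .$$
See [5,16,25] for the linear model and [11] for exponential families. Without alignment, Crambes et al. [9] showed in the linear model that the first rate remains an upper bound. Cai and Yuan [3] expressed the prediction rate through an operator that combines $\Gamma$ with the penalty, and [12] extends this to likelihoods. For linear observations and ellipsoids, variational formulas for general quadratic risks are given in [18,20]. These results do not describe what the eigenvalues alone allow, nor how the two risks constrain each other.

We give such a description. The central fact is that the minimax risks $\mathcal P_n$ of prediction and $\mathcal E_n$ of estimation over a Sobolev ellipsoid satisfy
$$\mathcal E_n\ \ge\ \frac cn\sum_{m=1}^n(1+m\mathcal P_m)^{-2p}$$
for every bounded predictor with injective covariance. This inequality, the spectral upper bound for $\mathcal P_n$, and monotonicity and limit conditions form a complete list of constraints. Every pair of sequences that obeys them occurs, up to constants, with exactly the prescribed eigenvalues. For Besov classes we solve the same problem at the level of exponents, and further constraints appear.

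Section 2 sets out the model and the two risks. The results are stated in Section 3. Section 4 discusses their meaning, the origin of the methods and their limits. The proofs are in Section 5.

## 2. The functional generalized linear model

Let $H=L^2_{[0,1]}$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe $n$ independent copies of $(X,Y)\in H\times\mathbb R$. Given $X=x$, the law of $Y$ is
$$\exp\{b_1(\eta)y+b_2(\eta)\}\,\nu(dy),\qquad \eta=\langle\alpha,x\rangle .\tag{1}$$
As in [6,21], (1) is a probability for every real $\eta$, the measure $\nu$ is not concentrated at one point, and $b_1$ is of class $C^2$ with $b_1'>0$. The function $\Lambda(\vartheta)=\log\int e^{\vartheta y}\nu(dy)$ is then smooth on the open interval $b_1(\mathbb R)$, with $\Lambda''>0$. The mean $b_3=\Lambda'\circ b_1$ is of class $C^2$ with $b_3'>0$. We do not require the log-likelihood to be concave.

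Write $\Gamma f=E[\langle X,f\rangle X]$ and $\|f\|_\Gamma^2=\langle\Gamma f,f\rangle$. A *design* is a law of $X$ such that

(H.1) $X$ is centered and $\|X\|\le C_1$ a.s.

(H.2) $\Gamma$ is injective.

Condition (H.2) is the identifiability condition of [6]. We call $\lambda=(\lambda_j)$ a *spectrum* if $\lambda_1\ge\lambda_2\ge\dots>0$ and $\sum_j\lambda_j\le C_1^2$. Every spectrum and every orthonormal basis $(v_j)$ are the eigenelements of some design: take $X=\pm(\sum_i\lambda_i)^{1/2}v_j$ with probabilities proportional to $\lambda_j$.

For a fixed design and a class $\mathcal A\subset H$, put
$$\mathcal P_n=\inf_{\hat\alpha}\sup_{\alpha\in\mathcal A}E\|\hat\alpha-\alpha\|_\Gamma^2,\qquad \mathcal E_n=\inf_{\hat\alpha}\sup_{\alpha\in\mathcal A}E\|\hat\alpha-\alpha\|^2 .\tag{2}$$
The estimators may depend on the design, the family and the class.

Fix an orthonormal basis $(e_j)_{j\ge1}$ of $H$, and let $|f|_r$ be the $\ell_r$ norm of the coefficients of $f$. *Level* $l\ge0$ consists of the indices $2^l\le j<2^{l+1}$, and $f_{[l]}$ is the component of $f$ on that level. For $1\le r\le\infty$ set
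$$\tau=(2/r-1)_+,\qquad \omega=(1-2/r)_+,\qquad \rho_l^2=2^{-l(2p-\tau+\omega)} .$$
We assume throughout that $2p>\tau$ and that the Borel set $\mathcal A$ satisfies, for some $R\ge1$,

(H.3) Every $\alpha\in\mathcal A$ has $|\alpha_{[l]}|_r\le R\rho_l$ for all $l$, and $\mathcal A$ contains every $f$ supported on one level $l$ with $|f|_r\le\rho_l/R$.

If $(e_j)$ is a sufficiently regular wavelet basis [8], ordered by resolution, then (H.3) holds for the balls of the Besov spaces $B^p_{r,s}$. It also holds for Hölder balls ($r=\infty$), which correspond to the assumption of [6], and for bounded variation balls ($p=r=1$). With $r=2$ it holds for the Sobolev ellipsoid
$$\mathcal W=\Big\{\alpha:\ \sum_j j^{2p}\langle\alpha,e_j\rangle^2\le1\Big\}.$$

We write $x_n\lesssim y_n$ if $x_n/y_n$ is bounded, and $x_n\asymp y_n$ if also $y_n\lesssim x_n$.

## 3. The attainable rates

The first result does not involve the eigenvalues.

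**Theorem 3.1.** *There is $c>0$, depending only on $\mathcal A$, $C_1$ and the family (1), such that for every design and every $n$,*
$$\mathcal E_n\ge c\,(1+n\mathcal P_n)^{-2p}.\tag{3}$$
*If $\mathcal A=\mathcal W$, then moreover*
$$\mathcal E_n\ge\frac cn\sum_{m=1}^n(1+m\mathcal P_m)^{-2p}.\tag{4}$$

For a spectrum $\lambda$, define
$$x_n^*=\min_{k\ge1}\Big\{\frac kn+\lambda_kk^{-2p}\Big\},\qquad y_n^*=\frac1n\sum_{m=1}^n(mx_m^*)^{-2p}.\tag{5}$$

**Theorem 3.2.** *Let $\mathcal A=\mathcal W$ and let $\lambda$ be any spectrum. Call a pair of positive sequences $(x_n),(y_n)$ admissible if*

(a) *$x_n$ and $y_n$ are nonincreasing, $nx_n$ and $ny_n$ are nondecreasing, $nx_n\to\infty$ and $y_n\to0$;*

(b) $x_n\lesssim x_n^*$;

(c) $y_n\gtrsim n^{-1}\sum_{m\le n}(mx_m)^{-2p}$.

*Then the following hold.*

(i) *Every design with eigenvalues $\lambda$ satisfies $\mathcal P_n\asymp x_n$ and $\mathcal E_n\asymp y_n$ for some admissible pair.*

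(ii) *For every admissible pair there is an operator $\Gamma$ with eigenvalues exactly $\lambda$ such that every design with covariance $\Gamma$ satisfies $\mathcal P_n\asymp x_n$ and $\mathcal E_n\asymp y_n$.*

**Corollary 3.1.** *Let $\mathcal A=\mathcal W$, and consider the designs with a given spectrum $\lambda$.*

(i) *All of them satisfy $\mathcal P_n\lesssim x_n^*$ and $\mathcal E_n\gtrsim y_n^*$, and one of them attains both orders.*

(ii) *All of them satisfy $n\mathcal P_n\to\infty$. For every positive nondecreasing sequence $L_n\to\infty$, one of them satisfies $\mathcal P_n\lesssim L_n/n$.*

We turn to general classes and to predictors with smooth paths. A design has *regularity* $q\ge0$ if
$$E\|X_{[l]}\|^2\le2^{-2ql+o(l)}.$$
For $q=0$ this is no restriction. For $q>0$ it says that the Sobolev norms of $X$ of all orders below $q$ are square integrable. If $\lambda_j=j^{-\gamma+o(1)}$, it forces $2q\le\gamma-1$. A design has *exponents* $(a,b)$ if $\mathcal P_n=n^{-a+o(1)}$ and $\mathcal E_n=n^{-b+o(1)}$.

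**Theorem 3.3.** *Let $\mathcal A$ satisfy* (H.3)*, let $\lambda$ be a spectrum with $\lambda_j=j^{-\gamma+o(1)}$, and let $0\le2q\le\gamma-1$. Put $\kappa=(\gamma-1)/(2q)$, with $\kappa=\infty$ if $q=0$. Let $0<a<1$, $b>0$ and $\sigma=a/(1-a)$. A design with eigenvalues exactly $\lambda$, regularity $q$ and exponents $(a,b)$ exists if and only if*
$$2p+\gamma\ \le\ \sigma\ \le\ 2p+\gamma+(2p+\omega)(\kappa-1)\tag{6}$$
*and*
$$b\le\min\Big\{\frac{2p}{1+\sigma},\ \frac{2p-\tau}{\Delta}\Big\},\tag{7}$$
*where*
$$\Delta=\max\{2p+(1-\tau)\gamma,\ \ (1-\tau)\sigma,\ \ 2p-\tau+2q+1\}.\tag{8}$$

**Remark 3.1.** For $r\ge2$ we have $\tau=0$ and, under (6), $\Delta\le1+\sigma$. The second bound in (7) is then inactive. Thus for Hölder and Sobolev balls with $q=0$, the region is the triangle
$$\frac{2p+\gamma}{2p+\gamma+1}\le a<1,\qquad 0<b\le2p(1-a).$$
The classical pair of rates is its upper vertex.

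## 4. Discussion

### 4.1. What do the eigenvalues determine?

Over $\mathcal W$ they determine the worst prediction rate and the best estimation rate. For $\lambda_j\asymp j^{-\gamma}$, the classical rate $n^{-2p/(2p+\gamma+1)}$ is a lower bound for each individual design. The eigenvalues give no rate of estimation from above, since $y_n$ may tend to zero arbitrarily slowly.

The interval (6) reduces to a point exactly when $2q=\gamma-1>0$, that is, when the paths are as smooth as the eigenvalues permit. The prediction exponent is then determined, with no further assumption on the eigenfunctions. In a wavelet basis this covers bounded processes with the Brownian or Ornstein–Uhlenbeck covariance, for which $\gamma=2$ and $q=1/2$. The estimation exponent is not determined even then.

### 4.2. Can the parametric rate be reached?

By Corollary 3.1, it is never reached uniformly over $\mathcal W$ under (H.1) and (H.2). For prediction it can be approached as closely as one wishes, whatever the eigenvalues. Theorem 3.1 gives the price: $\mathcal P_n\lesssim L_n/n$ implies $\mathcal E_n\gtrsim L_n^{-2p}$. A design that allows prediction within a logarithm of the parametric rate allows at best logarithmic recovery of $\alpha$. The opposite effects of eigenvalue decay on the two risks were noted in the aligned case by Yuan and Cai [25]. Theorem 3.1 shows that no choice of eigenfunctions avoids this conflict.

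### 4.3. Is alignment the best case for estimation?

For $r\ge2$ no design improves on the classical estimation exponent. For $r<2$ some do. Take a bounded variation ball and the eigenvalues of Brownian motion, so that $p=\tau=1$ and $\gamma=2$. With Brownian regularity $q=1/2$, Theorem 3.3 gives $a=4/5$ and $b\le1/3$. The value $1/3$ is the sparse-zone exponent of the wavelet theory of inverse problems [10,17]. With the same eigenvalues and rougher paths one can have $(a,b)=(4/5,2/5)$. One can also have $(a,b)=(9/11,4/11)$, which improves both rates.

The reason is that a leading eigenfunction spread over many fine wavelets carries information on all of them, and a sparse level can be recovered from few such measurements. This is the mechanism of compressed sensing [1,4]. Its limits for $1<r<2$, known from the widths computed by Kashin [19] and Gluskin [15], explain the factor $1-\tau$ in (8).

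### 4.4. Methods and limits

The lower bounds use the van Trees inequality [14,23]. Inequality (3) is related in spirit to the information bounds of Yang and Barron [24]. Estimation on finite nets is classical [2]. The operator $T$ of Section 5.2 is that of [3]. The duality in Section 5.3 is that of [18], and its sharpness up to constants for linear observations is proved in [20]. Lemma 5.3 carries linear estimators over to model (1) under any design. It is a one-step correction with sample splitting, in which a separate pilot is fitted on each stratum of the weights.

The risks (2) treat the design as known. This strengthens the lower bounds, but the estimators in the upper bounds are not practical proposals. Unbounded predictors are not covered. For classes other than $\mathcal W$ the characterization concerns exponents only.

## 5. Proofs

Put $M=\sup_{\mathcal A}\|\alpha\|$, which is finite since $\|\alpha_{[l]}\|^2\le R^22^{-l(2p-\tau)}$. In the lemmas and in Section 5.2, the constants $c,C$ do not depend on the design or on $n$. We use three groups of standard facts.

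(F1) *Van Trees inequality* [14,23]. In a smooth model with parameter $u\in[-1,1]^k$ and Fisher information $\mathbf I_n(u)$, under the prior density $\prod_i\cos^2(\pi u_i/2)$, every estimator satisfies $E(\hat u-u)(\hat u-u)'\succeq(\pi^2\mathbf I+E\mathbf I_n(u))^{-1}$.

(F2) *Entropy* [7,22]. For each $k\ge1$, the class $\mathcal A$ has a $Ck^{-p}$-net in $H$ with at most $2^k$ points. If a nonnegative quadratic form has eigenvalues at most $Aj^{-g}$ with $g>0$, the unit ball of $H$ has a $C_gA^{1/2}k^{-g/2}$-net for the associated seminorm with at most $2^k$ points.

(F3) *Spectral inequalities.* Singular values satisfy $s_{i+j-1}(U+V)\le s_i(U)+s_j(V)$ and $s_{i+j-1}(UV)\le s_i(U)s_j(V)$. Compression of a nonnegative operator does not increase its eigenvalues. For symmetric matrices, $\operatorname{tr}(UV)$ is at least the sum of the products of their eigenvalues taken in opposite orders.

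The proofs rest on four lemmas.

**Lemma 5.1.** *Let $f_1,\dots,f_k$ be linearly independent, with $\|\sum u_if_i\|\le M$ on $[-1,1]^k$. Suppose that $\sum u_if_i\in\mathcal A$ with probability at least $1-\delta$ under the prior of* (F1)*. With $\mathbf G=(\langle\Gamma f_i,f_j\rangle)$ and $\mathbf J=(\langle f_i,f_j\rangle)$,*
$$\mathcal P_n\ge c\operatorname{tr}\mathbf G(\mathbf I+n\mathbf G)^{-1}-C\delta,\qquad \mathcal E_n\ge c\operatorname{tr}\mathbf J(\mathbf I+n\mathbf G)^{-1}-C\delta .$$

For a Borel set $B\subset H$, write $\|f\|_B^2=E[1_B(X)\langle f,X\rangle^2]$.

**Lemma 5.2.** (i) *Let $\mathcal F$ be a finite subset of a fixed ball of $H$. Let $\hat\alpha$ maximize over $\mathcal F$ the likelihood of the observations with $X_i\in B$. For $\alpha\in\mathcal A$,*
$$Ee^{cn\|\hat\alpha-\alpha\|_B^2}\le\exp\Big(Cn\min_{f\in\mathcal F}\|f-\alpha\|_B^2\Big)\sum_{f\in\mathcal F}e^{-cn\|f-\alpha\|_B^2}.\tag{9}$$

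(ii) *If $V$ is a finite-dimensional subspace and every $\alpha\in\mathcal A$ is within $\Gamma$-distance $\varepsilon$ of $\{f\in V:\|f\|\le M\}$, then $\mathcal P_n\le C(\varepsilon^2+\dim V/n)$.*

(iii) *If the form $\|\cdot\|_B^2$ has eigenvalues at most $Aj^{-g}$ with $g>0$, some estimator with values in a fixed ball satisfies*
$$\sup_{\alpha\in\mathcal A}\big(E\|\hat\alpha-\alpha\|_B^4\big)^{1/2}\le C_gA\min\big\{1,(nA)^{-(2p+g)/(2p+g+1)}\big\}.$$

**Lemma 5.3.** *For every finite-rank operator $S$, the vector $S\Gamma\alpha$ can be estimated with mean squared error at most $C\operatorname{tr}(S\Gamma S^*)/n$, uniformly over $\mathcal A$. In particular, for $f\in H$, the number $\langle\Gamma\alpha,f\rangle$ can be estimated with mean squared error at most $C\|f\|_\Gamma^2/n$.*

**Lemma 5.4.** *There is an orthonormal basis of $\mathbb R^N$ with the following property. If $\Pi_m$ projects onto its first $m$ vectors, then for all $m,k\le N$ and all $\theta$ with at most $k$ nonzero coordinates,*
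$$\big|\,\|\Pi_m\theta\|-\sqrt{m/N}\,\|\theta\|\,\big|\le C\sqrt{k\log(2N)/N}\,\|\theta\|.\tag{10}$$
*If $1\le r<2$ and $\theta''$ is obtained from any $\theta$ by deleting its $k$ largest coordinates in modulus, then*
$$\|\theta''\|^2\le|\theta|_r^2k^{-\tau},\qquad \|\Pi_m\theta''\|^2\le C\log^3(2N)\,|\theta|_r^2\Big(\frac mNk^{-\tau}+N^{-\tau}\Big).\tag{11}$$

### 5.1. Proofs of the lemmas

*Proof of Lemma 5.1.* Project the estimator onto the ball $\|f\|\le M$, in the norm of the loss. This does not increase the loss at any point of the ball, and makes it bounded. The Bayes risk is then at most the maximal risk over $\mathcal A$ plus $C\delta$.

Next project onto the span of the $f_i$, in the same norm. This gives an estimator $\hat u$ with loss $(\hat u-u)'\mathbf G(\hat u-u)$ or $(\hat u-u)'\mathbf J(\hat u-u)$. The information $b_1'^2\Lambda''(b_1)$ of (1) is bounded on compact sets, so $\mathbf I_n(u)\preceq Cn\mathbf G$. Apply (F1). ∎

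*Proof of Lemma 5.2.* (i) Let $f_0$ attain the minimum in (9) and let $f\in\mathcal F$. Let $\vartheta,\vartheta_f,\vartheta_0$ be the values of $b_1$ at $\langle\alpha,X\rangle,\langle f,X\rangle,\langle f_0,X\rangle$. They lie in a fixed compact subset of $b_1(\mathbb R)$. For small $t>0$, the logarithm of the conditional $t$-th moment of the likelihood ratio of $f$ to $f_0$ is
$$\Lambda(\vartheta+t(\vartheta_f-\vartheta_0))-\Lambda(\vartheta)-t\{\Lambda(\vartheta_f)-\Lambda(\vartheta_0)\}.$$
In the Taylor expansion at $\vartheta$ the linear terms cancel, so this is at most
$$Ct^2(\vartheta_f-\vartheta_0)^2-ct(\vartheta_f-\vartheta)^2+Ct(\vartheta_0-\vartheta)^2 .$$
Fix $t$ small. Since all these quantities are bounded, the moment itself is at most $1-2c\langle f-\alpha,X\rangle^2+C\langle f_0-\alpha,X\rangle^2$, with new constants. Observations outside $B$ contribute the factor one. By independence and Markov's inequality,
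$$P(\hat\alpha=f)\le\exp\{-2cn\|f-\alpha\|_B^2+Cn\|f_0-\alpha\|_B^2\},$$
and (9) follows.

(ii) We may assume $k=\dim V\ge1$. Let $\mathcal F$ be a maximal $\sqrt{k/n}$-separated subset of the ball of $V$ for the $\Gamma$-norm. Use coordinates on $V$ in which $\sqrt n\|\cdot\|_\Gamma$ is the Euclidean norm $|\cdot|$, and let $\alpha'$ be the $\Gamma$-orthogonal projection of $\alpha$ onto $V$. The unit cubes centered at the points of $\mathcal F$ do not overlap. On the cube around $f$ we have $|z-\alpha'|^2\le2|f-\alpha'|^2+k/2$. So the sum in (9), with $B=H$, is at most $e^{ck/4}\int e^{-c|z|^2/2}dz\le C^k$. Jensen's inequality concludes.

(iii) If $nA<1$, take $\hat\alpha=0$. Otherwise let $k=\lceil(nA)^{1/(2p+g+1)}\rceil$. Composing the two nets in (F2) gives a bounded net of $\mathcal A$ with at most $4^k$ points and squared radius $C_gAk^{-2p-g}\le C_gk/n$. By (9), $Z=cn\|\hat\alpha-\alpha\|_B^2$ satisfies $Ee^Z\le e^{C_gk}$. Hence $(EZ^2)^{1/2}\le C_gk+2$, which is the claim. ∎

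*Proof of Lemma 5.3.* Put $v=E\|SX\|^2=\operatorname{tr}(S\Gamma S^*)$, and note that $S\Gamma\alpha=E[\langle\alpha,X\rangle SX]$. If $n=1$ or $v=0$, use the estimator zero. Otherwise split the sample into two halves, and partition $H$ into
$$B_0=\{\|Sx\|^2\le v\},\qquad B_i=\{2^{i-1}v<\|Sx\|^2\le2^iv\},\quad i\ge1 .$$
Since $P(X\in B_i)\le2^{1-i}$, the $j$-th eigenvalue of $\|\cdot\|_{B_i}^2$ is at most $C_1^22^{1-i}/j$. From the first half, build the estimator $\hat\alpha_i$ of Lemma 5.2(iii) for $B_i$, with $g=1$. Put $\hat\eta(x)=\langle\hat\alpha_i,x\rangle$ on $B_i$, so that $\hat\eta(X)$ is bounded.

On the second half form the working responses
$$Z=\hat\eta(X)+\frac{Y-b_3(\hat\eta(X))}{b_3'(\hat\eta(X))},$$
and take as estimator the average of $Z\,SX$. Conditionally on the first half,
$$E(Z^2|X)\le C,\qquad |E(Z|X)-\langle\alpha,X\rangle|\le C(\hat\eta(X)-\langle\alpha,X\rangle)^2 .$$
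The conditional variance of the estimator is therefore at most $Cv/n$. Its conditional bias has norm at most $C\sum_i(2^iv)^{1/2}\|\hat\alpha_i-\alpha\|_{B_i}^2$. By Minkowski's inequality, the root mean square of this sum is at most
$$C\sqrt{v/n}\ \sum_{i\ge0}\min\big\{(n2^{-i})^{1/2},\ (n2^{-i})^{-p/(2p+2)}\big\}\le C\sqrt{v/n}.$$
The second statement is the case $Sx=\langle f,x\rangle e_1$. ∎

*Proof of Lemma 5.4.* We argue as in [1], with a Haar-distributed basis. For a fixed unit vector $\theta$, concentration on the sphere gives
$$P\big(|\,\|\Pi_m\theta\|-\sqrt{m/N}\,|>t\big)\le Ce^{-cNt^2}.$$
The $k$-sparse unit vectors have a $1/N$-net with at most $(3N^2)^k$ points, and $\theta\mapsto\|\Pi_m\theta\|$ is 1-Lipschitz. A union bound over the nets and over $m,k$ proves (10).

The $j$-th largest coordinate of $\theta$ is at most $|\theta|_rj^{-1/r}$ in modulus. Hence $\|\theta''\|^2\le(|\theta|_rk^{-1/r})^{2-r}|\theta|_r^r$, which is the first bound in (11). For the second, split $\theta''$ into at most $C\log(2N)$ pieces, made of the coordinates of ranks in $(k',2k']$ for $k'=k,2k,4k,\dots<N$. Each piece is $k'$-sparse with squared norm at most $|\theta|_r^2k'^{-\tau}$. By (10), its image under $\Pi_m$ has squared norm at most $C|\theta|_r^2k'^{-\tau}(m+k'\log 2N)/N$. Use $\tau\le1$ and the triangle inequality. ∎

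### 5.2. Proof of Theorem 3.1

Apply Lemma 5.1 to the $N=2^l$ functions $R^{-1}N^{-p-1/2}e_j$ of level $l$. Since
$$\operatorname{tr}n\mathbf G(\mathbf I+n\mathbf G)^{-1}+\operatorname{tr}(\mathbf I+n\mathbf G)^{-1}=N,$$
we obtain $n\mathcal P_n+N^{2p+1}\mathcal E_n\ge c_0N$. The smallest power of two with $N\ge2n\mathcal P_n/c_0$ gives (3).

Now let $\mathcal A=\mathcal W$. Define $Ke_j=j^{-2p}e_j$, so that $\mathcal W$ is the image of the unit ball under $K^{1/2}$. Let $s_1\ge s_2\ge\dots>0$ and $\psi_1,\psi_2,\dots$ be the eigenelements of $T=K^{1/2}\Gamma K^{1/2}$. Apply Lemma 5.1 to $k^{-1/2}K^{1/2}\psi_i$, $i\le k$, and Lemma 5.2(ii) to the span of the $K^{1/2}\psi_i$, $i<k$. This gives, for every $k$,
$$c\min\{k/n,s_k\}\le\mathcal P_n\le C(k/n+s_k).\tag{12}$$
Put $t_j=j/s_j$ and $D_n=\min\{j:t_j\ge n\}$. Taking $k=D_n$ on the right of (12), and $k=D_n-1$ on the left when $D_n>1$, we get
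$$cD_n\le1+n\mathcal P_n\le CD_n .\tag{13}$$
Also, with constants depending only on $p$,
$$\sum_{m\le n}D_m^{-2p}\asymp\sum_{m\le n}\ \sum_{j:\,t_j\ge m}j^{-2p-1}=\sum_jj^{-2p-1}\min\{\lfloor t_j\rfloor,n\}.\tag{14}$$

Apply Lemma 5.1 to $k^{-1/2}j^{-p}e_j$, $j\le k$, with $k=2D_n$. The matrix $k\mathbf G$ is a compression of $T$, so (F3) yields
$$\mathcal E_n\ge c\sum_{j\le k}\frac{j^{-2p}}{k+ns_j}.$$
For $j<D_n$ we have $ns_j>D_n-1\ge k/4$, so the $j$-th term is at least $j^{-2p-1}t_j/(5n)$. For $D_n\le j\le k$ we have $ns_j\le D_n$, so these terms sum to at least $cD_n^{-2p}\ge c'\sum_{j\ge D_n}j^{-2p-1}$. Thus
$$n\mathcal E_n\ge c\sum_jj^{-2p-1}\min\{t_j,n\},$$
and (4) follows from (13) and (14). ∎

### 5.3. Proof of Theorem 3.2(i)

Take $x_n=\min_k(k/n+s_k)$. Then $D_n\le nx_n\le2D_n$, and $D_n\to\infty$ because all $s_j$ are positive. By (12) and (13), $\mathcal P_n\asymp x_n$. The monotonicity of $x_n$ and $nx_n$ is clear. Condition (b) follows from $s_{2k-1}\le\lambda_kk^{-2p}$, a case of (F3).

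Take $y_n=\Phi(1/n)$, where
$$\Phi(t)=\inf_{S\text{ of finite rank}}\Big\{\|(S\Gamma-I)K^{1/2}\|_{\rm op}^2+t\operatorname{tr}(S\Gamma S^*)\Big\}.$$
Then $y_n$ is nonincreasing and $ny_n$ is nondecreasing. By (H.2) the range of $\Gamma$ is dense, so $S\Gamma$ can approximate any finite-rank projection in operator norm. Since $K$ is compact, $y_n\to0$. Lemma 5.3 gives $\mathcal E_n\le Cy_n$. It remains to prove $y_n\le C\mathcal E_n$, for then (c) follows from (4).

Let $t=1/n$ and $A_S=K^{1/2}(S\Gamma-I)^*(S\Gamma-I)K^{1/2}$. The expression in braces is the maximum of
$$\Psi(S,Q)=\operatorname{tr}(A_SQ)+t\operatorname{tr}(S\Gamma S^*)$$
over nonnegative operators $Q$ with trace at most one. This set is convex and weak\* compact. The function $\Psi$ is convex in $S$. It is affine in $Q$, and weak\* continuous because $A_S$ is compact. The minimax theorem [13] gives $\Phi(t)=\sup_Q\inf_S\Psi(S,Q)$.

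Fix $Q\ne0$, with positive eigenvalues $q_i$ and eigenvectors $\chi_i$, and put $f_i=q_i^{1/2}K^{1/2}\chi_i$. Let $Fu=\sum_{i\le k}u_if_i$, which lies in $\mathcal W$ for $u\in[-1,1]^k$. The operator $S_k=F(t\mathbf I+\mathbf G)^{-1}F^*$ has norm at most $1/t$, and
$$(S_k\Gamma-I)F=-tF(t\mathbf I+\mathbf G)^{-1},\qquad \operatorname{tr}(S_k\Gamma S_k^*)=\operatorname{tr}\mathbf J\mathbf G(t\mathbf I+\mathbf G)^{-2}.$$
Therefore
$$\Psi(S_k,Q)\le\operatorname{tr}\mathbf J(\mathbf I+n\mathbf G)^{-1}+(1+n\lambda_1)^2\sum_{i>k}q_i .$$
The first term is at most $C\mathcal E_n$ by Lemma 5.1. The second vanishes as $k$ increases to the rank of $Q$. ∎

### 5.4. Proofs of Theorem 3.2(ii) and Corollary 3.1

We first choose diagonal entries that produce the two rates. We then obtain the exact spectrum by rotations involving very high frequencies. Normalize $y_1=1$. Since $\lambda_k\le C_1^2/k$, condition (b) gives $mx_m\lesssim m^{1/(2p+2)}$, and then (c) gives $ny_n\to\infty$.

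*Step 1: diagonal entries.* Let $\varphi$ interpolate linearly the values $\varphi(0)=0$ and $\varphi(n)=\varepsilon nx_n$. By (b) we can choose $\varepsilon>0$ so that
$$\varphi(t)\le(k+t\lambda_kk^{-2p})/4\qquad\text{for all }k\ge1,\ t\ge0.\tag{15}$$
The function $\varphi$ is nondecreasing and unbounded, and $\varphi(t)/t$ is nonincreasing. In this subsection we define
$$t_j=\min\{t:\varphi(t)=j\},\qquad s_j=j/t_j,\qquad D_n=\min\{j:t_j\ge n\}.$$
Then $s_j$ is nonincreasing, and $\varphi(n)\le D_n\le\varphi(n)+1$, so $D_n\asymp nx_n$. Taking $t=t_j$ and $k=2j$ in (15) gives $j^{2p}s_j\le\lambda_{2j}$. By (14) and (c),
$$\sum_{j<D_n}\frac1{j^{2p}s_j}+nD_n^{-2p}\lesssim ny_n .\tag{16}$$

Let $n_l=\min\{n:y_n\le4^{-pl}\}$ and $h_l=n_ly_{n_l}$ for $l\ge0$, with $h_{-1}=0$. The sequence $h_l$ is nondecreasing. Define $d_j$ by
$$\frac1{d_j}=\frac1{j^{2p}s_j}+\begin{cases}h_l-h_{l-1}&\text{if }j=2^l,\\0&\text{otherwise.}\end{cases}$$
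Thus $0<d_j\le j^{2p}s_j\le\lambda_{2j}$.

*Step 2: the operator.* We divide the positions $j$ of the basis into *main* positions and *remote* positions $w_1<w_2<\cdots$. Each remote position is a power of 3 larger than all positions used before it. An eigenvalue index is *spare* if it is odd, or is twice a remote position already chosen. Repeat the following two operations in turn.

1. Declare the smallest unused position $j$ to be main. Choose an unused odd index $i$ with $\lambda_i\le d_j$, and then a new remote position $w$. On the span of $e_j,e_w$, let $\Gamma$ have eigenvalues $\lambda_{2j}$ and $\lambda_i$, rotated so that $\langle\Gamma e_j,e_j\rangle=d_j$.
2. Take the smallest unused spare index $i$, choose a new remote position $w$, and put $\Gamma e_w=\lambda_ie_w$.

Every position and every eigenvalue index is used exactly once. So $\Gamma$ is injective with spectrum $\lambda$. All powers of 2 are main, and the compression of $\Gamma$ to the main positions is $\operatorname{diag}(d_j)$.

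Let $\ell_i$ be the smallest eigenvalue of the block containing $w_i$. It is fixed before $w_i$ is chosen. Since $ny_n\to\infty$, we may take $w_i$ so large that
$$\lambda_1w_i^{-2p}\le s_i,\qquad \min\Big\{\frac{\lambda_1^2}{\ell_i^2}w_i^{-2p},\ \frac1{n\ell_i}\Big\}\le2^{-i}y_n\quad\text{for all }n.\tag{17}$$
Consider any design with this covariance.

*Step 3: prediction.* Let $V$ be spanned by the $e_j$, $j<D_n$, and the $e_{w_i}$, $i<D_n$. For $\alpha\in\mathcal W$, split its component orthogonal to $V$ into a main part and a remote part. By $d_j\le j^{2p}s_j$ and (17), each has squared $\Gamma$-norm at most $s_{D_n}\le D_n/n$. Lemma 5.2(ii) gives $\mathcal P_n\lesssim x_n$.

Conversely, let $k=D_n-1$. Apply Lemma 5.1 to $k^{-1/2}j^{-p}e_j$ for those $j\le k$ that are not powers of 2 or 3. The matrix $\mathbf G$ is diagonal with entries $s_j/k>1/n$. Hence $n\mathcal P_n\gtrsim D_n$ for large $n$. Since $\mathcal P_n>0$ for all $n$, we get $\mathcal P_n\asymp x_n$.

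*Step 4: estimation.* Given $n$, let $l\ge1$ satisfy $4^{-pl}<y_n\le4^{-p(l-1)}$. Then $n_{l-1}\le n<n_l$, so $h_{l-1}\le ny_n\le h_l$.

For the lower bound, apply Lemma 5.1 to the nonzero functions among $c_ie_{2^i}$, $0\le i\le l$, where
$$c_i^2=4^{-p}y_n(h_i-h_{i-1})/h_l .$$
Their combinations lie in $\mathcal W$ since $\sum_i4^{pi}c_i^2\le1$. The matrix $\mathbf G$ is diagonal with entries $c_i^2d_{2^i}\le1/n$. Hence $\mathcal E_n\gtrsim\sum_ic_i^2=4^{-p}y_n$.

For the upper bound write $\alpha_j=\langle\alpha,e_j\rangle$ and $k=\min\{2^l,D_n\}$. Estimate $\alpha_j$ by zero for $j\ge k$, at total cost at most $k^{-2p}$. For $j<k$ in the block of $w_i$, Lemma 5.3 offers two estimators.

- Estimate $\alpha_j=\langle\Gamma\alpha,\Gamma^{-1}e_j\rangle$ directly. The error is at most $C/(n\ell_i)$.
- If $j$ is main, estimate $\langle\Gamma\alpha,e_j\rangle/d_j$, which differs from $\alpha_j$ by at most $(\lambda_1/\ell_i)w_i^{-p}$. The error is at most $C/(nd_j)+2(\lambda_1/\ell_i)^2w_i^{-2p}$. If $j=w_i$, use zero, with error at most $w_i^{-2p}$.

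Take the one with the smaller bound. By (17) and (16),
$$\mathcal E_n\lesssim k^{-2p}+\frac1n\sum_{j<k}\frac1{d_j}+y_n\lesssim y_n+\frac{h_{l-1}}n\lesssim y_n .$$
This proves Theorem 3.2. ∎

For Corollary 3.1, the statements about all designs follow from part (i). If $x_n$ satisfies (b) and its part of (a), then $y_n=n^{-1}\sum_{m\le n}(mx_m)^{-2p}$ completes it to an admissible pair. Apply part (ii) with $x_n=x_n^*$, and then with
$$nx_n=\min\Big\{nx_n^*,\ \inf_mL_m\max(1,n/m)\Big\}.$$
∎

### 5.5. Proof of Theorem 3.3: necessity

From now on $N^{o(1)}$ denotes a factor between $C_\eta^{-1}N^{-\eta}$ and $C_\eta N^\eta$ for every $\eta>0$, uniformly in the other indices.

Lemma 5.2(iii), with $B=H$ and $g\uparrow\gamma$, gives $\sigma\ge2p+\gamma>1$. Inequality (3) gives $b\le2p(1-a)=2p/(1+\sigma)$.

*Step 1: the spectrum of one level.* Let $N=2^l$. Let $\mu_{l,1}\ge\dots\ge\mu_{l,N}$ and $v_1,\dots,v_N$ be the eigenelements of the compression of $\Gamma$ to level $l$. We claim that
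$$\mu_{l,i}\le N^{2p+o(1)}(N/i)^\omega\,i^{-\sigma},\qquad1\le i\le N.\tag{18}$$

Let $f=\sum_{j\le i}u_jv_j$, with $u$ drawn from the prior of (F1). Then $\|f\|\le\sqrt i$. If $r\le2$, it follows that $|f|_r\le N^{\tau/2}\sqrt i$. If $r>2$, Hoeffding's inequality gives $|f|_\infty\le\log N$, and hence $|f|_r\le i^{1/r}\log N$, outside an event of probability $\delta_N=2Ne^{-(\log N)^2/2}$. So for large $N$, Lemma 5.1 applies to $\xi v_1,\dots,\xi v_i$ with
$$\xi^2=\frac{N^{-2p}(i/N)^\omega}{R^2\,i\log^2N},$$
and gives
$$n\mathcal P_n\ge c\,i\min\{1,n\xi^2\mu_{l,i}\}-Cn\delta_N .$$

Fix $\eta>0$ and take $n=\lfloor(\varepsilon i)^{1/(1-a+\eta)}\rfloor$. If $n\ge1$, then $n\mathcal P_n\le C_\eta\varepsilon i$, and $n\delta_N\to0$ uniformly in $i$. For $\varepsilon$ small and $N$ large, the minimum must therefore be less than one. Thus $\mu_{l,i}\le1/(n\xi^2)$. If $n=0$, then $i<1/\varepsilon$ and we use $\mu_{l,i}\le\lambda_1$. Since $\eta$ is arbitrary and $1/(1-a)=1+\sigma$, (18) follows.

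*Step 2: the upper bound in (6).* Let $q>0$ and $\eta>0$. For large $k$ choose $L$ with $2^L\asymp k^{\kappa+\eta}$. The compression of $\Gamma$ to the levels $l\ge L$ has trace at most $k^{1-\gamma-2q\eta+o(1)}$. Its $k$-th eigenvalue is thus at most $k^{-\gamma-2q\eta+o(1)}$. Decompose $\Gamma^{1/2}$ along the first $L$ levels and this remainder. By (F3), with $\mu_{l,k}=0$ for $k>2^l$,
$$\lambda_{(L+1)k}^{1/2}\le\sum_{l<L}\mu_{l,k}^{1/2}+k^{-\gamma/2-q\eta+o(1)} .$$
The left side is $k^{-\gamma/2+o(1)}$, so $\mu_{l,k}\ge k^{-\gamma-o(1)}$ for some $l<L$. Comparison with (18) gives $\sigma\le\gamma+(2p+\omega)(\kappa+\eta)-\omega$. Let $\eta\to0$.

*Step 3: the second bound in (7).* By Remark 3.1 we may assume $r<2$. Let $m=\lfloor N^{1-\tau}/12\rfloor$, and let $\Pi$ project onto $v_1,\dots,v_m$. Averaging over the $N$ indices of the level and using Markov's inequality twice, we find $j$ with
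$$\|\Pi e_j\|^2\le\frac{3m}N\le\frac{N^{-\tau}}4,\qquad \|e_j-\Pi e_j\|_\Gamma^2\le\frac3N\sum_{i>m}\mu_{l,i}.$$
Then $|\Pi e_j|_r\le1/2$. So $f=\rho_l(e_j-\Pi e_j)/(2R)$ and its multiples by numbers in $[-1,1]$ belong to $\mathcal A$, and $\|f\|^2\ge cN^{-(2p-\tau)}$.

We bound $\sum_{i>m}\mu_{l,i}$ in three ways: by $\mu_{l,i}\le\lambda_i$, by (18), and by regularity. As $m+1\asymp N^{1-\tau}$, this gives
$$\sum_{i>m}\mu_{l,i}\le N^{o(1)}\min\big\{N^{(1-\tau)(1-\gamma)},\ N^{2p+(1-\tau)(1-\sigma)},\ N^{-2q}\big\}.$$
Hence $\|f\|_\Gamma^2\le N^{-\Delta+o(1)}$. Lemma 5.1 with $k=1$ and $n=\lceil N^\Delta\rceil$ yields $\mathcal E_n\ge N^{-(2p-\tau)-o(1)}$. Therefore $b\le(2p-\tau)/\Delta$. ∎

### 5.6. Proof of Theorem 3.3: sufficiency

Assume (6) and (7). We give each level the largest eigenvalues that the preceding bounds allow, except for one coordinate that sets the estimation rate.

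*Step 1: the operator.* Define $\zeta$ by
$$b=\frac{2p-\tau+\omega}{2p-\tau+\omega+\zeta}.$$
By (7), $\zeta\ge2q+1$. Give $e_{2^l}$ the provisional eigenvalue $2^{-l\zeta}$.

For $l\ge1$, the other basis vectors of level $l$ span a space $H_l$, whose dimension we now denote by $N=2^l-1$. Let $v_{l,1},\dots,v_{l,N}$ be these basis vectors if $r\ge2$, and the basis of Lemma 5.4 if $r<2$. Let $\Pi_m$ project onto the first $\min(m,N)$ of them. Give $v_{l,i}$ the provisional eigenvalue $l^{-2\gamma}\mu(N,i)$, where
$$\mu(N,i)=\min\big\{i^{-\gamma},\ N^{2p}(N/i)^\omega i^{-\sigma},\ N^{-2q}/i\big\}.\tag{19}$$
This decreases in $i$, and $\mu(N,N)=N^{2p-\sigma}$.

At most $\sum_lk/l^2+O(\log k)=O(k)$ provisional values exceed $k^{-\gamma}$. On the other hand, put $\beta=1+(\sigma-2p-\gamma)/(2p+\omega)$, so that $1\le\beta\le\kappa$. A level with $N\ge k$ and $N\asymp k^\beta$ has $\mu(N,k)\asymp k^{-\gamma}$. Thus the $k$-th largest provisional value is $k^{-\gamma+o(1)}$. Replace it by $\lambda_k$, for each $k$.

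The resulting $\Gamma$ has spectrum exactly $\lambda$. On level $l$ the provisional values lie between a constant times $N^{-C}$ and 1, so each changes by a factor $N^{o(1)}$. The eigenvalue of $v_{l,i}$ is therefore $N^{o(1)}\mu(N,i)$, and that of $e_{2^l}$ is $N^{-\zeta+o(1)}$. Summing them shows that any design with covariance $\Gamma$ has regularity $q$. Fix such a design.

*Step 2: prediction.* Let $k=\lceil n^{1/(1+\sigma)}\rceil$. Take a level with $N\asymp k$, and apply Lemma 5.1 to the functions $cN^{-p-1/2}e_j$ in $H_l$. Then $\mathbf G\succeq N^{-1-\sigma-o(1)}\mathbf I$, so $\mathcal P_n\ge n^{-a-o(1)}$.

For the upper bound, choose $L\asymp\log n$ so that the levels above $L$ contribute at most $1/n$ to $\|\alpha\|^2$, and discard them. On the remaining levels keep the coordinate along $e_{2^l}$, and keep the whole component in $H_l$ if $N\le k$.

If $N>k$, write the component of $\alpha$ in $H_l$ as $\theta'+\theta''$, where $\theta'$ retains its $k$ largest coefficients in the basis $(e_j)$. Approximate it by $\theta'+\Pi_k\theta''$. The squared $\Gamma$-error is at most
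$$N^{o(1)}\sum_{m=k,2k,4k,\dots<N}N^{2p}(N/m)^\omega m^{-\sigma}\|\Pi_{2m}\theta''\|^2 .$$
If $r\ge2$, Hölder's inequality gives $\|\Pi_{2m}\theta''\|^2\le CN^{-2p}(m/N)^\omega$. If $r<2$, (11) gives $\|\Pi_{2m}\theta''\|^2\le N^{-2p+o(1)}m/k$. As $\sigma>1$, the error is at most $n^{o(1)}k^{-\sigma}$ in both cases.

All these approximants have norm at most $2M$. They lie in a union of at most $2^{kL^2}$ subspaces of dimension $O(kL)$. They therefore have an $n^{-1/2}$-net of log-cardinality $kn^{o(1)}$. By (9) and Jensen's inequality,
$$\mathcal P_n\le n^{o(1)}(k^{-\sigma}+k/n)=n^{-a+o(1)}.$$

*Step 3: estimation outside the intermediate levels.* Estimate each coordinate along $e_{2^l}$ by zero or by Lemma 5.3, whichever has the smaller bound. The total error is at most
$$C\sum_l\min\{\rho_l^2,\ 2^{l\zeta+o(l)}/n\}=n^{-b+o(1)}.$$
Lemma 5.1, applied to $\rho_le_{2^l}/R$ at a level with $\rho_l^2\asymp n^{-b}$, gives $\mathcal E_n\ge n^{-b-o(1)}$.

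It remains to estimate the components in the $H_l$ with total error at most $n^{-b+o(1)}$. Put $N_0=n^{b/(2p)}$ and $N_1=n^{b/(2p-\tau)}$. Condition (7) reads
$$N_0^{1+\sigma}\le n,\qquad N_1^\Delta\le n.\tag{20}$$
For $N>N_1$ use zero, at total cost $O(n^{-b})$. For $N\le N_0$ estimate every $\langle\alpha,v_{l,i}\rangle$ by Lemma 5.3. By (20) this costs at most $N^{1+\sigma-2p+o(1)}/n\le n^{-b+o(1)}$ per level. There are $O(\log n)$ levels with $N\le N_1$. If $r\ge2$, then $N_0=N_1$ and we are done.

*Step 4: the intermediate levels.* Let $r<2$ and $N_0<N\le N_1$. Define real numbers $1\le k_*\le m_*\le N$ by
$$N^{-2p}(N/k_*)^\tau=n^{-b},\qquad m_*=N^{1-\tau}k_*^\tau .$$
Put $k=\lceil k_*\rceil$ and $m=\min\{N,\lceil C'm_*\log(2N)\rceil\}$, and let $U=\sqrt{N/m}\,\Pi_m$. For $C'$ large, $\|Uh\|\ge\|h\|/2$ for every $k$-sparse $h$. This follows from (10), or from $U=I$ when $m=N$.

Let $\theta$ be the component of $\alpha$ in $H_l$. The $j$-th coordinate of $U^2\theta$ is $\langle\Gamma\alpha,f_j\rangle$, where $f_j=(N/m)\Gamma^{-1}\Pi_me_j$. By (10),
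$$\|f_j\|_\Gamma^2\le\frac{N^{1+o(1)}}{m\,\mu(N,m)}.$$
Apply Lemma 5.3 on $\lceil\log^2n\rceil$ disjoint subsamples and take coordinatewise medians. By the inequalities of Chebyshev and Hoeffding, for large $n$ we obtain $z$ such that, with probability at least $1-1/n$,
$$|z-U^2\theta|_\infty\le\xi,\qquad \xi^2=\frac{n^{o(1)}N}{n\,m\,\mu(N,m)} .$$

Following the idea of the Dantzig selector [4], let $\hat\theta$ minimize $|z-U^2\hat\theta|_\infty$ subject to $|\hat\theta|_r\le R\rho_l$. The exceptional event contributes $O(1/n)$ to the risk. Outside it, $h=\hat\theta-\theta$ satisfies $|U^2h|_\infty\le2\xi$ and $|h|_r\le2R\rho_l$. Write $h=h'+h''$, where $h'$ retains the $k$ largest coordinates. Then
$$\|Uh'\|^2=\langle U^2h,h'\rangle-\langle Uh'',Uh'\rangle\le\big(4\xi\sqrt k+\|Uh''\|\big)\|Uh'\| .$$
Using (11) and $N/m\le N/m_*=(N/k_*)^\tau$, we get
$$\|h\|^2\le C\big(k\xi^2+\|Uh''\|^2+\|h''\|^2\big)\le n^{o(1)}\Big(\frac{V(N)}n+n^{-b}\Big),\qquad V(N)=\frac{k_*N}{m_*\,\mu(N,m_*)} .$$

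For fixed $n$, both $k_*$ and $m_*$ are constant multiples of powers of $N$. By (19), $V$ is a maximum of three such functions, so its maximum on $[N_0,N_1]$ is attained at an endpoint. At $N_0$ we have $k_*=m_*=N_0$. At $N_1$ we have $k_*=1$ and $m_*=N_1^{1-\tau}$. By (20),
$$V(N_0)=N_0^{1+\sigma-2p}\le n^{1-b},\qquad V(N_1)=N_1^{\Delta-(2p-\tau)}\le n^{1-b}.$$
Each intermediate level therefore contributes at most $n^{-b+o(1)}$. Summing over the $O(\log n)$ levels completes the proof. ∎
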